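# On the Convergence of Temporal-Difference Learning and Q-Learning in Infinite State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning, with TD(0) as its uncontrolled case, is studied when the table has infinitely many entries and the costs are unbounded. No invariant measure, law of large numbers or mixing condition is assumed. The classical convergence theorem is shown to be false in this setting, and the moment condition which replaces its finite-variance hypothesis is identified. With $L$ actions and discount factor $\alpha$, the critical order is $p_*=\log L/\log(1/\alpha)$. If the costs have uniformly bounded moments of some order above $\max\{1,p_*\}$, Q-learning with small enough stepsizes converges almost surely on every countable problem, under any exploration that updates every entry infinitely often. Moments of order below $p_*$ do not suffice, even with i.i.d. costs, uniformly random actions and a uniformly ergodic chain. For uncontrolled chains and for controlled queues, any order above one suffices, and the costs may grow with the state. The stepsizes must still start small: tabular on-policy TD(0) with stepsizes $1/k$ can diverge on a positive recurrent chain. Uncountable state spaces are treated through piecewise constant approximation, with a bound on the asymptotic error.

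**Keywords:** temporal-difference learning, Q-learning, almost sure convergence, unbounded costs, moment conditions, queueing theory

## 1. Introduction

On a finite Markov decision process, Q-learning converges almost surely if every entry of the table is updated infinitely often, the stepsizes satisfy the Robbins–Monro conditions, and the costs have finite variance (Watkins & Dayan, 1992;  Jaakkola, Jordan, & Singh, 1994; Tsitsiklis, 1994). Models from queueing theory have infinitely many states and unbounded costs, so this theorem does not apply to them.

With such models in mind, Tadić (2001) sought the weakest assumptions under which temporal-difference learning converges. His assumptions are of two kinds. One is a growth condition, which makes the discounted cost-to-go finite. The others concern the steady state: an invariant probability measure, stationary second moments and laws of large numbers. The cost-to-go itself needs only the first kind. His analysis also keeps the number of parameters finite and excludes control. This leads to the question studied here: if the table is as large as the problem, do a growth condition and infinitely many visits suffice for learning?

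They do not, and there are two separate obstructions. Both come from the entries that have been sampled only a few times, of which an infinite table always has a new supply.

The first obstruction is the minimization over actions, which can carry an outlier from any of $L^n$ distant entries to a given state while discounting it only by $\alpha^n$. It is shown that the critical moment order is exactly
$$p_*=\frac{\log L}{\log(1/\alpha)}.$$
Thus finite variance is insufficient when $\alpha>L^{-1/2}$. For two actions and $\alpha=0.99$, even 68 finite moments are insufficient. The second obstruction needs no control. The number of visits to a state depends on the outcomes observed there, and bootstrapping can compound the resulting bias. Because of it, the first few stepsizes can decide whether the algorithm converges.

Section 2 defines the algorithm, states the assumptions and compares them with earlier work. Section 3 contains the convergence theorem and two divergence theorems, one for each obstruction. Section 4 treats the controlled GI/G/1 queue under a nearly minimal moment condition. A martingale estimate is proved in the Appendix.

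## 2. Algorithm and assumptions

Let $\mathcal X$ be a measurable space, $U$ a set of $L<\infty$ actions, and $\alpha\in(0,1)$. The states $X_n$, actions $U_n$ and costs $G_n$ are adapted to a filtration $\{\mathcal F_n\}$. Given $\mathcal F_n$, the law of $(G_{n+1},X_{n+1})$ is a fixed kernel evaluated at $(X_n,U_n)$. Its expectation at $(x,u)$ is denoted by $E_{x,u}$, its mean cost by $g(x,u)$, and its state marginal by $P(x,u,\cdot)$. The actions may depend on the whole past.

Let $\{B_i\}_{i\in I}$ be a countable partition of $\mathcal X$ into nonempty measurable cells, and let $[x]$ be the index of the cell containing $x$. The *tabular* case is the one in which all cells are singletons. Starting from a deterministic table $\theta_0$, the algorithm is
$$\theta_{n+1}(i,u)=\theta_n(i,u)+a_n(i,u)\big(Y_{n+1}-\theta_n(i,u)\big),\tag{1}$$
$$Y_{n+1}=G_{n+1}+\alpha\min_{v\in U}\theta_n([X_{n+1}],v).\tag{2}$$
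Here $a_n(i,u)=\gamma_k(i)$ if $n$ is the $k$-th time at which $([X_n],U_n)=(i,u)$, and $a_n(i,u)=0$ otherwise. The stepsizes are called *common* if $\gamma_k(i)=\gamma_k$ for all $i$. For $L=1$, (1)–(2) is TD(0) with the cell indicators as features. The aim is to learn the solution of
$$Q_*(x,u)=g(x,u)+\alpha\int\min_vQ_*(y,v)P(x,u,dy).\tag{3}$$

Fix $p>1$, and put $r=\min\{p,2\}$ and $\kappa=8r/(r-1)$. The $L^p$ norm of a random variable is written $\|\cdot\|_p$. The following assumptions are used.

**A1.** $\gamma_k(i)\in(0,1]$ and $\sum_k\gamma_k(i)=\infty$. Moreover, $\Gamma=\sup_i\Gamma_i<\infty$, where $\Gamma_i^r=\sum_k\gamma_k(i)^r$.

**A2.** Every entry $(i,u)$ is updated infinitely often w.p.1.

**A3.** There are $\psi:I\to(0,\infty)$, $\beta<1$ and $c,\sigma<\infty$ such that, for all $i$, $u$ and $x\in B_i$,
$$|\theta_0(i,u)|\le c\psi(i),\qquad E_{x,u}|G|^p\le c^p\psi(i)^p,$$
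$$\alpha\sum_jP(x,u,B_j)\psi(j)\le\beta\psi(i),\tag{4}$$
$$\sum_jH_u(i,j)\le\sigma^p,\quad\text{where } H_u(i,j)=\Big(\frac{\alpha\psi(j)}{\psi(i)}\Big)^p\sup_{y\in B_i}P(y,u,B_j).\tag{5}$$

Let $\mathcal K$ be the set of matrices $K(i,j)=\alpha P(x_i,u_i,B_j)\psi(j)/\psi(i)$, where $x_i\in B_i$ and $u_i\in U$ are chosen freely for each row. Their row sums are at most $\beta$. Put
$$d(i,j)=(1-\beta)\sup_{K\in\mathcal K}\sum_{n\ge0}K^n(i,j),\qquad C=\sup_i\sum_jd(i,j).$$

**A4.** At least one of the following holds:

- (a) $L\sigma^p(1+\kappa\Gamma)^r<1$;
- (b) $p\le2$ and $\kappa\sigma\Gamma(CL)^{1/p}<1-\beta$;
- (c) $\sum_i\Gamma_i^r<\infty$.

For $p\ge2$, A1 and A2 are the hypotheses of the finite-state theorem. Condition (4) is the usual contraction condition for dynamic programming with unbounded costs (Lippman, 1975; Wessels, 1977). In the tabular case, (5) bounds the $p$-th moment of the relative change of $\psi$ in one step. If in addition $\sup_{x,u}E_{x,u}|G|^p<\infty$ and $\theta_0$ is bounded, A3 holds with $\psi\equiv1$ and $\beta=\sigma=\alpha$.

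Assumption A4 has no counterpart for finite tables. Part (a) asks for enough moments and no further structure. Part (b) allows any $p\in(1,2]$, provided that different policies do not spread over too many cells. The constant $C$ is a weighted, discounted form of the coverability coefficient of Xie et al. (2023), and $C\le1$ for an uncontrolled tabular chain. Part (c) gives up common stepsizes. For $I=\{1,2,\dots\}$, the rule $\gamma_k(i)=1/(k+2^i)$ satisfies it for every $p>1$.

The results of Tsitsiklis and Van Roy (1997) and Tadić (2001) allow unbounded costs and general features, as do the later results of Haque and Maguluri (2024) and Borkar et al. (2025). They concern finitely many parameters and require a steady state. Kara, Saldi and Yüksel (2023) and Wang (2026) study Q-learning on general spaces under an ergodic behaviour policy. Shah, Xie and Xu (2020) discuss the difficulty of unbounded spaces and pursue stability of the controlled system. Ayesta et al. (2025) show that Q-learning can make that system unstable. In contrast, every entry is updated infinitely often in the counterexamples below.

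Several ingredients are borrowed. The error bound in Theorem 1 has the form obtained for finite aggregation by Tsitsiklis and Van Roy (1996), and case (c) follows the sup-norm approach of Tsitsiklis (1994). The bias caused by optimizing over noisy estimates is well known (Thrun & Schwartz, 1993; van Hasselt, 2010), as is the bias of a stopped average (Chow & Robbins, 1965). The exponent $p_*$ also appears for discounted branching random walks (Athreya, 1985). To the author's knowledge, the stability estimates under (a) and (b) and the two divergence theorems are new.

## 3. Convergence analysis

Theorem 1 establishes convergence, with Lemmas 1, 2 and 4 as its prerequisites. Theorem 2 shows that the moment order in A4(a) is sharp. Theorem 3 shows that the restriction on $\sigma\Gamma$ in A4(b) has the right order.

The following notation is used. Let $W_{n+1}=Y_{n+1}/\psi([X_n])$ and
$$Z_n(i)=\max_{m\le n,\,u}\frac{|\theta_m(i,u)|}{\psi(i)},\qquad D_n=\sup_iZ_n(i),\qquad R_n(i,u)=\big((H_uZ_n^p)(i)\big)^{1/p}.$$
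These are nondecreasing in $n$, with limits $Z$, $D$ and $R$. For $z:I\to[0,\infty]$, let $(\hat Kz)(i)=\sup_{K\in\mathcal K}(Kz)(i)$. With $H=\sum_uH_u$, the Jensen inequality gives
$$(\hat Kz)^p\le Hz^p.\tag{6}$$
For a function on $\mathcal X\times U$, let $\|Q\|_\psi=\sup_{x,u}|Q(x,u)|/\psi([x])$. Tables are regarded as functions that are constant on cells.

The first lemma collects the one-step estimates.

**Lemma 1.** *Let A3 hold. Then (3) has a unique measurable solution with $\|Q_*\|_\psi<\infty$, and $\|D_n\|_p<\infty$ for all $n$. On the event $\{[X_n]=i,\ U_n=u\}$,*
$$E(|W_{n+1}|^p\mid\mathcal F_n)^{1/p}\le c+R_n(i,u)\le c+\sigma D_n,\tag{7}$$
$$|E(W_{n+1}\mid\mathcal F_n)|\le c+(\hat KZ_n)(i)\le c+\beta D_n.\tag{8}$$

**Proof:** By (4), the right side of (3) is a $\beta$-contraction in $\|\cdot\|_\psi$. Since
$$|Y_{n+1}|\le|G_{n+1}|+\alpha\psi([X_{n+1}])Z_n([X_{n+1}]),$$
(7) follows from (5) and the Minkowski inequality, and (8) follows from (4). Finally, $D_0\le c$ and $D_{n+1}\le\max\{D_n,|W_{n+1}|\}$, so (7) gives $\|D_n\|_p<\infty$ by induction. □

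The next lemma is the main step. Under (a) and (b) it does not bound the sup-norm $D$, which can be infinite. It bounds the running maximum of each entry separately.

**Lemma 2.** *Let A1–A4 hold. Then, w.p.1, for all $i$, $u$ and all $K\in\mathcal K$,*
$$Z(i)<\infty,\qquad R(i,u)<\infty,\qquad\lim_{n\to\infty}(K^nZ)(i)=0.\tag{9}$$

**Proof:** Fix $N$ and put $z_N=\sup_i\|Z_N(i)\|_p$, which is finite by Lemma 1. By (5),
$$\|R_N(i,u)\|_p\le\sigma z_N.\tag{10}$$
If $\sup_Nz_N<\infty$, the first two assertions of (9) follow by monotone convergence.

*Case (a).* Let $s=p/r\ge1$, fix $(i,u)$, and put $y_n=|\theta_n(i,u)/\psi(i)|^s$ and $a_n=a_n(i,u)$. By convexity,
$$y_{n+1}\le(1-a_n)y_n+a_n|W_{n+1}|^s.$$
Let $\zeta_n$ be the process of Lemma 4 with inputs $|W_{n+1}|^s$. At every update before $N$, (7) bounds the conditional mean of the input by $(c+R_N(i,u))^s$. Since $y_0\le c^s$, induction gives
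$$y_n\le(c+R_N(i,u))^s+\zeta_n,\qquad n\le N.$$
Lemma 4, (7), (10) and $\sum_na_n^r\le\Gamma^r$ give
$$\Big\|\max_{n\le N}|\zeta_n|\Big\|_r\le\kappa\Gamma(c+\sigma z_N)^s.$$
Hence $E\max_{n\le N}y_n^r\le(1+\kappa\Gamma)^r(c+\sigma z_N)^p$. Summing over $u$,
$$z_N\le\chi(c+\sigma z_N),\qquad\chi=\big(L(1+\kappa\Gamma)^r\big)^{1/p}.$$
As $\chi\sigma<1$, the sequence $z_N$ is bounded.

By (6), $(K^nZ)^p\le H^nZ^p$ for all $K\in\mathcal K$. The matrix $H$ is deterministic, with row sums at most $L\sigma^p<1$. Therefore $E\sum_n(H^nZ^p)(i)<\infty$, which gives the last assertion of (9).

*Case (b).* Here $r=p$. Let $\zeta_n(i,u)$ be the process of Lemma 4 with gains $a_n(i,u)$ and inputs $W_{n+1}$, and put $\Xi(i)=\max_{n\le N,\,u}|\zeta_n(i,u)|$. Lemma 4, (7) and (10) give
$$\|\Xi(i)\|_p\le L^{1/p}\kappa\Gamma(c+\sigma z_N).$$
The difference $\theta_n(i,u)/\psi(i)-\zeta_n(i,u)$ is a convex combination of its initial value and of the conditional means in (8). Consequently,
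$$Z_N\le c+\Xi+\hat KZ_N.$$
Fix a sample path and $\eta>0$. Choosing the rows separately, one obtains $K\in\mathcal K$ with $\hat KZ_N\le KZ_N+\eta$. Since $Z_N$ is bounded, iteration gives $Z_N\le\sum_nK^n(c+\eta+\Xi)$.

The measure $(1-\beta)\sum_nK^n(i,\cdot)$ has mass at most one and is dominated by $d(i,\cdot)$. The Jensen inequality and $\eta\to0$ therefore yield
$$(1-\beta)Z_N(i)\le c+\Big(\sum_jd(i,j)\Xi(j)^p\Big)^{1/p}.$$
The weights $d(i,j)$ are deterministic, so
$$(1-\beta)z_N\le c+(CL)^{1/p}\kappa\Gamma(c+\sigma z_N).$$
By (b), $z_N$ is bounded. The same domination gives, simultaneously for all $K$,
$$(1-\beta)\sum_n(K^nZ)(i)\le\Big(\sum_jd(i,j)Z(j)^p\Big)^{1/p}<\infty\quad\text{w.p.1},$$
and (9) follows.

*Case (c).* Choose $\eta>0$ with $\kappa\sigma\eta<1-\beta$. There are a finite set $F\subset I$ and an integer $k_1$ such that
$$L\sum_{i\notin F}\Gamma_i^r+L\sum_{i\in F}\sum_{k>k_1}\gamma_k(i)^r\le\eta^r.$$
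Let $\Omega_m\in\mathcal F_m$ be the event that every entry in $F\times U$ has had at least $k_1$ updates before time $m$. Restart the processes $\zeta_n(i,u)$ of case (b) from zero at time $m$. By (8), for $N\ge m$,
$$D_N\le D_m+c+\beta D_N+\sup_{i,u}\max_{m\le n\le N}|\zeta_n(i,u)|.$$
Bound the $r$-th power of the supremum by the sum over all entries, and apply Lemma 4 and (7) on $\Omega_m$. This gives
$$(1-\beta)\|1_{\Omega_m}D_N\|_r\le\|D_m\|_r+c+\kappa\eta\big(c+\sigma\|1_{\Omega_m}D_N\|_r\big).$$
Thus $D<\infty$ w.p.1 on $\Omega_m$. By A2, the union of these events has probability one. Since $R\le\sigma D$ and $K^nZ\le\beta^nD$, (9) holds. □

Convergence is now obtained entry by entry.

**Theorem 1.** *Let A1–A4 hold, and let $\varepsilon=\inf_\theta\|\theta-Q_*\|_\psi$, where the infimum is over tables. Then, w.p.1, for all $x$ and $u$,*
$$\limsup_{n\to\infty}|\theta_n([x],u)-Q_*(x,u)|\le\frac{2\varepsilon}{1-\beta}\psi([x]).\tag{11}$$
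*In the tabular case, $\theta_n(x,u)\to Q_*(x,u)$ for all $x$ and $u$, w.p.1.*

**Proof:** Take $\varepsilon'>\varepsilon$ and a table $\bar\theta$ with $\|\bar\theta-Q_*\|_\psi\le\varepsilon'$. Put
$$e_n(i)=\max_u\frac{|\theta_n(i,u)-\bar\theta(i,u)|}{\psi(i)},\qquad e=\limsup_ne_n.$$
Then $e_n\le Z+\|\bar\theta\|_\psi$. By (3) and (4), at an update of $(i,u)$,
$$\Big|E(W_{n+1}\mid\mathcal F_n)-\frac{\bar\theta(i,u)}{\psi(i)}\Big|\le(1+\beta)\varepsilon'+(\hat Ke_n)(i).\tag{12}$$
For finite $F\subset I$, (6) bounds the contribution of the cells outside $F$ to $(\hat Ke_n)(i)$ by
$$\Big(\sum_{j\notin F}H(i,j)\big(Z(j)+\|\bar\theta\|_\psi\big)^p\Big)^{1/p}.$$
This bound does not depend on $n$, and by (9) it tends to zero as $F\uparrow I$. Hence $\limsup_n\hat Ke_n\le\hat Ke<\infty$.

By (7) and (9), the conditional moments of $W_{n+1}$ are bounded along the updates of $(i,u)$. Lemma 4, with A1 and A2, shows that the corresponding process $\zeta_n(i,u)$ tends to zero. Since $\sum_na_n(i,u)=\infty$, (1) and (12) imply
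$$e\le(1+\beta)\varepsilon'+\hat Ke.$$
For $\eta>0$, choose $K\in\mathcal K$ with $\hat Ke\le Ke+\eta$. Iterating,
$$e\le\frac{(1+\beta)\varepsilon'+\eta}{1-\beta}+K^ne.$$
The last term tends to zero by (9). Adding the error of $\bar\theta$, and letting $\eta\downarrow0$ and $\varepsilon'\downarrow\varepsilon$, gives (11). □

**Corollary 1.** *Consider the tabular case with $\theta_0=0$ and common stepsizes, and let A1 and A2 hold. Each of the following implies $\theta_n\to Q_*$ pointwise w.p.1.*

*(i) $\sup_{x,u}E_{x,u}|G|^p<\infty$, $p>\max\{1,p_*\}$, and $\kappa\Gamma<(L\alpha^p)^{-1/r}-1$.*

*(ii) $\sup_{x,u}E_{x,u}|G|^q<\infty$ for every $q$, and $\sum_k\gamma_k^2<\infty$.*

*(iii) $L=1$, $E_xG^2\le\psi_0^2(x)$ for a function with $\sum_n\alpha^n(P^n\psi_0^2)(x)<\infty$ for all $x$, and $\sum_k\gamma_k^2\le(1-\alpha)^2/1024$.*

**Proof:** For (i), apply A4(a) with $\psi\equiv1$ and $\sigma=\alpha$. Part (ii) follows by taking $p$ large, since $r$, $\kappa$ and $\Gamma$ do not depend on $p\ge2$. For (iii), let $\psi^2=\sum_n\alpha^nP^n(1+\psi_0^2)$. Then $\alpha P\psi^2\le\psi^2$, so A3 holds with $p=2$ and $\beta=\sigma=\sqrt\alpha$. Since $C\le1$ and $\kappa=16$, A4(b) holds. □

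The condition on $\psi_0$ in (iii) is condition (6) of Tadić (2001). None of his steady-state assumptions is needed there, and the chain may be null recurrent.

The sharpness of (i) is shown on the following *tree problem*. Its states are the finite words over $U$. Action $u$ takes the word $w$ to $wu$ with probability $\rho<1$, and to the empty word $\varnothing$ otherwise. The costs are i.i.d. copies of $-\xi$, with $\xi\ge0$, and are independent of the transitions. Thus $Q_*\equiv-E\xi/(1-\alpha)$. Under i.i.d. uniform actions, the chain is irreducible and uniformly ergodic.

**Theorem 2.** *Let $L\ge2$, $E\xi<\infty$, and $E\xi^q=\infty$ for some $q<p_*$. For $\rho$ close enough to one, the following hold in the tree problem with $\theta_0=0$ and common stepsizes in $(0,1]$.*

*(i) If the actions are i.i.d. uniform and $k\gamma_k\to\bar\gamma\in(0,\infty)$, then*
$$\liminf_{n\to\infty}\min_u\theta_n(\varnothing,u)=-\infty\quad\text{w.p.1}.\tag{13}$$
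*If also $\liminf_{t\to\infty}t^q\mathcal P(\xi>t)>0$, the lower limit in (13) is a limit.*

*(ii) For any stepsizes satisfying A1, there is an exploration rule for which A2 and (13) hold.*

**Proof:** Take $q'\in(q,p_*)$ and $b=L^{1/q'}$. Then $b^q<L$ and $\alpha b>1$. Choose $\rho$ with $\alpha\rho b>1$, and let
$$\mathcal N=\{n:L^n\mathcal P(\xi>b^n)\ge n\}.$$
This set is infinite, since otherwise $\sum_nb^{nq}\mathcal P(\xi>b^n)<\infty$ and $E\xi^q<\infty$. Under the additional tail condition it contains all large $n$. For $n\in\mathcal N$, the probability that none of $L^n$ independent copies of $\xi$ exceeds $b^n$ is at most $e^{-n}$.

Call $-\theta$ the value of an entry. All values and their update targets are nonnegative. An entry $(w,u)$ has *level* $j$ if $w$ has length $j$. An *episode* is an excursion from $\varnothing$.

*(i)* The episodes are i.i.d. In one episode, an entry of level $j$ is updated at most once, with probability $\mu_j=\rho^jL^{-j-1}$. Call the update *successful* if the word is extended.

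Fix a small $h>0$ such that $\tau=\bar\gamma h(1+h)<1$ and
$$\alpha'=\alpha\rho(1-\tau)^2\frac{1-h}{1+h}>\frac1b.$$
Let $t_l=\lceil(1+h)^l\rceil$, and let block $l$ consist of the episodes $t_l+1,\dots,t_{l+1}$. Put $l_n=\min\{l:t_l\mu_n\ge n^2\}$.

For an entry of level $j\le n$ and a block $l\ge l_n$, consider the numbers of updates before the block, of updates in it, and of successful updates in it. W.p.1 these equal
$$(1+o(1))t_l\mu_j,\qquad(1+o(1))ht_l\mu_j,\qquad(1+o(1))\rho ht_l\mu_j,\tag{14}$$
uniformly in the entry and the block as $n\to\infty$. Indeed, each count is binomial. By the Chernoff bound, a fixed relative error has probability at most $2\exp(-c_1n^2(1+h)^{l-l_n})$ for some $c_1>0$. This is summable over $l$, over the at most $2L^{n+1}$ entries, and over $n$.

Hence, for large $n$, the stepsizes used by such an entry in such a block sum to at most $\tau$. Those of its successful updates sum to at least $\rho\bar\gamma h(1-h)$. In particular, any contribution to its value shrinks within the block by a factor no smaller than $1-\tau$.

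The costs are independent of the trajectory. By the Borel–Cantelli lemma, for all large $n\in\mathcal N$, some entry of level $n$ receives a cost below $-b^n$ at its first update in block $l_n$. Consider the entries of levels $0,\dots,n$ on the path to it, and let $v_j(l)$ be their values at the start of block $l$. As $t_{l_n}\mu_n=O(n^2)$,
$$v_n(l_n+1)\ge c_2n^{-2}b^n$$
for a constant $c_2>0$.

During block $l\ge l_n$, each successful update at level $j<n$ has target at least $\alpha(1-\tau)v_{j+1}(l)$. With $v_{n+1}=0$, it follows that
$$v_j(l+1)\ge(1-\tau)v_j(l)+\tau\alpha'v_{j+1}(l),\qquad0\le j\le n.$$
Iterating, for $k\ge n$,
$$v_0(l_n+1+k)\ge c_2n^{-2}(\alpha'b)^n\binom kn\tau^n(1-\tau)^{k-n}.\tag{15}$$
For $k=n/\tau+O(1)$, the binomial probability is of order $n^{-1/2}$ by the Stirling formula. The right side then tends to infinity, which proves (13).

The sequence $l_n+\lceil n/\tau\rceil$ tends to infinity with bounded increments. If $\mathcal N$ contains all large $n$, (15) therefore applies at the start of every late block. Values shrink by a factor no smaller than $1-\tau$ within a block, so the limit is $-\infty$.

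*(ii)* Fix $\alpha'\in(1/b,\alpha\rho)$. The exploration proceeds in stages. At the start of a stage, choose $n\in\mathcal N$ larger than the length of every word visited so far. For each entry $(w,u)$ of level $n$ in turn, run episodes that spell $w$ until $w$ is reached, and then play $u$. This updates each entry of level $n$ exactly once, and each entry of a lower level at least once.

With conditional probability at least $1-e^{-n}$, the largest value at level $n$ is now at least $\gamma_1b^n$. Let $f_0,\dots,f_n$ be the entries on the path to it. For $j=n-1,\dots,0$, run episodes that follow $f_0,\dots,f_j$ and then play an action different from that of $f_{j+1}$. The value $v$ of $f_{j+1}$ stays fixed. Each target for $f_j$ is at least $\alpha v$ times a Bernoulli variable of mean $\rho$. By Lemma 4, the value of $f_j$ reaches $\alpha'v$ in finite time. At that time, finish the episode and pass to $j-1$.

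The stage ends with $f_0$ having value at least $\gamma_1(\alpha'b)^n$. By the Borel–Cantelli lemma, this happens in all but finitely many stages. Every entry is updated in every late stage, so A2 holds. □

The next theorem concerns on-policy TD(0), where there is no minimization and no choice of exploration.

**Theorem 3.** *Let $\alpha\in(0,1)$, and let common stepsizes $\gamma_k\in(0,1]$ satisfy $\inf_kk\gamma_k>0$. There is an irreducible, positive recurrent, countable chain with nonnegative costs, satisfying A3 for every $p>1$ with $\beta=(1+\alpha)/2$, on which tabular TD(0) with $\theta_0=0$ has*
$$\limsup_{n\to\infty}\theta_n(o)=\infty\quad\text{w.p.1}$$
*at some state $o$. If $\gamma_k=1/(k+k_0)$ with $k_0\ge1$, and $p\le2$, the chain can be chosen so that $\sigma\Gamma$ is bounded by a constant depending only on $\alpha$ and $p$.*

**Proof:** Let $\eta=(1-\alpha)/(2\alpha)$. Since $\sum_k\gamma_k=\infty$, there is $\nu\in(0,\min\{\eta/2,1/8\})$ with
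$$\Lambda=\tfrac34\alpha\eta\sum_{k\ge1}(1-4\nu)^{k-1}\gamma_k>2.\tag{16}$$
Put $b=\eta/\nu>2$.

A *ladder* of height $n\ge2$ has rungs $1,\dots,n$. From rung $j$, the chain moves to $j+1$ with probability $\nu$ if $j<n$, moves to $j-2$ with probability $3\nu$, and otherwise stays. Rungs $0$ and $-1$ stand for $o$. The move from $n-1$ to $n$ costs $b^{n-1}$, and all other moves cost nothing. Each ladder also has a *ramp*, a deterministic path of $\ell_n=\lceil n\log b/\log(1+\eta)\rceil$ states leading to rung $n-1$.

There are $M_n$ ladders of height $n$, where $M_n$ is chosen below. From $o$, the chain enters the ramp of a given ladder with probability $2^{-n}/M_n$, and its first rung with the same probability. These probabilities sum to one. On the rungs the drift is at most $-5\nu$, so an excursion into a ladder of height $n$ has mean length $O(n)$. The chain is therefore irreducible and positive recurrent.

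Set $\psi=1$ at $o$, $\psi=b^{j-1}$ on rung $j$, and $\psi=(1+\eta)^{j-1}$ at the $j$-th state of a ramp. Then $P\psi\le(1+\eta)\psi$, and A3 holds with $c=b$ and
$$\sigma^p=\max\{(1+\eta)^p,\ 1+\eta^p\nu^{1-p}\}.\tag{17}$$

Consider an excursion through a ramp. Call it a *zigzag* if, apart from repetitions, it continues as
$$n-1,\ n,\ n-2,\ n-1,\ \dots,\ 1,\ 2,\ o.$$
On a zigzag, let $k_j$ be the number of transitions from rung $j$ up to and including its upward move, and put
$$V=(\alpha b)^{n-1}\prod_{j=1}^{n-1}\gamma_{k_j}.$$
Otherwise, put $V=0$.

Suppose that a zigzag is the first visit to its ladder. The estimate at rung $j$ stays zero until its upward move. Rung $j+1$ is not updated between its own upward move and that of rung $j$. Hence $\alpha\theta=V$ at the first rung when the excursion ends.

Each required downward move has probability at least $3/4$, and an upward move at the $k$-th attempt has probability $\nu(1-4\nu)^{k-1}$. Therefore $EV\ge\Lambda^{n-1}$. Since $V\le b^n$,
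$$EV\le1+n\log b\,\sup_{v\ge1}v\mathcal P(V\ge v).$$
So there is $v_n\ge1$ such that $s_n=\mathcal P(V\ge v_n)$ satisfies
$$v_ns_n\ge\frac{\Lambda^{n-1}-1}{2n\log b}.$$
Choose $M_n=\lceil n/s_n\rceil$, and put $t_n=2^nM_n$.

Call a ladder *good* within a given number of excursions if it is first entered by the ramp with $V\ge v_n$, and next entered by its first rung. Take an independent Poisson number of excursions with mean $t_n$. The ladders of height $n$ then receive independent sequences of excursions, whose lengths are Poisson with mean $2$. Each ladder is good with probability $(1-3e^{-2})s_n/4\ge s_n/8$.

The Poisson number exceeds $2t_n$ with probability at most $1/t_n$. Thus a good ladder exists within the first $2t_n$ excursions, except with probability at most $e^{-n/8}+2^{-n}$. By the Borel–Cantelli lemma, for all large $n$, one of the first $2t_n$ updates of $o$ has target at least $v_n$. All estimates are nonnegative, so after that update
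$$\theta(o)\ge\frac{v_n}{2t_n}\inf_kk\gamma_k\ge\frac{\Lambda^{n-1}-1}{2^{n+3}n^2\log b}\inf_kk\gamma_k.$$
By (16), this tends to infinity.

For $\gamma_k=1/(k+k_0)$, the sum in (16) is at least $\frac12\log(1/(16\nu k_0))$. One may therefore take $\nu=c_\alpha/k_0$, with $c_\alpha$ depending only on $\alpha$. Then $\sigma^p=O(k_0^{p-1})$ by (17), while $\Gamma^p\le k_0^{1-p}/(p-1)$. □

Since $L=1$ and $C\le1$ here, the bound on $\sigma\Gamma$ in A4(b) is sharp for these stepsizes, up to a factor depending on $\alpha$ and $p$. The cost in this construction has infinite stationary mean, although its cost-to-go is finite everywhere.

## 4. Example

The queue considered by Tadić (2001) is now given a controller and heavier tails. For each $u\in U$, let $(S^u,T^u)$ be a pair of nonnegative random variables, the service and interarrival times under action $u$. The waiting times satisfy
$$X_{n+1}=(X_n+S_{n+1}-T_{n+1})_+,$$
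where, given $\mathcal F_n$, the pair $(S_{n+1},T_{n+1})$ has the law of $(S^{U_n},T^{U_n})$. The cost is $G_{n+1}=g(X_n,U_n)$. For some $m\ge1$ and all $0\le y\le x$, suppose that
$$|g(x,u)|\le c(1+x)^m,\qquad|g(x,u)-g(y,u)|\le c(x-y)(1+x)^m.\tag{18}$$
The cells are $B_i=[ih,(i+1)h)$, $i\ge0$, with $0<h\le1$, and $\theta_0=0$.

**Lemma 3.** *Let $E(S^u)^{mp}<\infty$ for all $u$ and some $p\in(1,2]$. Then A3 holds with $\psi(i)=(b+ih)^m$ for some $b\ge2$, and $C<\infty$. The constants $b$, $\beta$, $\sigma$ and the bound on $C$ do not depend on $h$.*

**Proof:** For $b$ large enough,
$$\beta=\alpha\max_uE\big(1+(S^u+1)/b\big)^m<1,$$
which gives (4). For $x\in B_i$, the next state lies in cell $J$ or $J+1$, where $J=[(ih+S^u-T^u)_+]$. Hence (5) holds with $\sigma^p=2\max_uE(1+(S^u+1)/b)^{mp}$.

Each $K\in\mathcal K$ defines a chain $\{I_n\}$ on the cells, with
$$K^n(i,j)=\alpha^n\mathcal P(I_n=j\mid I_0=i)\psi(j)/\psi(i).$$
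Construct all these chains on one probability space. Draw an i.i.d. list of pairs $(S^u_t,T^u_t)$ for each action, and let a chain take the next unused pair from the list of the action it plays.

Let $w_n$ be the exact waiting time obtained from $w_0=ih$ with the same sequence of pairs. The waiting-time map is 1-Lipschitz, so $B_{I_n}$ contains a point within $(n+1)h$ of $w_n$. Moreover, $w_n$ is a sum of consecutive increments, possibly with $w_0$ added. Such a sum uses an interval of each list. Over all choices of $K$, it therefore takes at most $2(n+1)^{2L}$ values.

Consequently, at time $n$ all the chains lie in one random set of at most $2(n+1)^{2L}(2n+3)$ cells. Each reachable cell $j$ satisfies $jh\le ih+n+1+\Sigma_n$, where $\Sigma_n=\sum_u\sum_{t\le n}S^u_t$. Thus
$$\sum_j\sup_KK^n(i,j)\le2\alpha^n(n+1)^{2L}(2n+3)\,E\Big(1+\frac{n+1+\Sigma_n}b\Big)^m.$$
The right side is $O(\alpha^nn^{2L+m+1})$, uniformly in $i$ and $h$. Summing over $n$ bounds $C$. □

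**Theorem 4.** *Under the conditions of Lemma 3, there are constants $k_0$ and $M$, independent of $h$, with the following property. For the stepsizes $1/(k+k_0)$ and any exploration satisfying A2, w.p.1,*
$$\limsup_{n\to\infty}|\theta_n([x],u)-Q_*(x,u)|\le Mh(1+x)^m\quad\text{for all }x,u.$$

**Proof:** By Lemma 3, A4(b) holds when $k_0$ is large. By (18) and the choice of $\beta$, the right side of (3) preserves the property
$$|Q(x,u)-Q(y,u)|\le\frac c{1-\beta}(x-y)(b+x)^m,\qquad y\le x.$$
Value iteration from zero shows that $Q_*$ has this property. The table $Q_*(ih,u)$ then gives $\varepsilon\le2^mch/(1-\beta)$, and Theorem 1 applies. □

For costs of growth order $m$, Tadić (2001, Theorem 3) assumes an uncontrolled stable queue with $ES^{2m+1}<\infty$. Here any moment of order above $m$ suffices, so linear costs allow service times of infinite variance. Little more is possible: for independent $S$ and $T$ and $g=x^m$, the cost-to-go is infinite when $ES^m=\infty$.

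Critical load is also allowed. For instance, A2 holds under i.i.d. uniform actions if the increment has nonpositive mean and a density that is positive near zero.

## 5. Conclusion

For infinite tables with unbounded costs, the Robbins–Monro conditions, finite variance and infinitely many visits do not ensure convergence. With small common stepsizes, the critical moment order for Q-learning has been shown to be $\log L/\log(1/\alpha)$. Any order above one suffices for uncontrolled chains, for problems of finite coverability such as the controlled GI/G/1 queue, and for stepsizes that decrease fast enough across the table. None of these results requires a steady state.

The analysis covers one-step updates with piecewise constant approximation. It does not cover eligibility traces or general linear features. The boundary case $p=p_*$ and the best constants in A4 remain open.

## Appendix

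**Lemma 4.** *Let $r\in(1,2]$. Let $a_n\in[0,1]$ and $w_n\in L^r$ be adapted to $\{\mathcal F_n\}$, and define*
$$\zeta_0=0,\qquad\zeta_{n+1}=(1-a_n)\zeta_n+a_n\big(w_{n+1}-E(w_{n+1}\mid\mathcal F_n)\big).$$
*Put $A_N=\sum_{n<N}a_n^rE(|w_{n+1}|^r\mid\mathcal F_n)$. Then*
$$\Big\|\max_{n\le N}|\zeta_n|\Big\|_r\le\frac{8r}{r-1}(EA_N)^{1/r},$$
*and $\zeta_n\to0$ w.p.1 on the event $\{A_\infty<\infty,\ \sum_na_n=\infty\}$.*

**Proof:** Let $M_n=\sum_{k<n}a_k(w_{k+1}-E(w_{k+1}\mid\mathcal F_k))$. Then
$$M_{n+1}-\zeta_{n+1}=(1-a_n)(M_n-\zeta_n)+a_nM_n.\tag{19}$$
Hence $|\zeta_n|\le2\max_{k\le n}|M_k|$.

The inequality of von Bahr and Esseen (1965) states that $E|M_N|^r\le2\sum_{n<N}E|M_{n+1}-M_n|^r$ for a martingale started at zero. The right side is at most $2^{r+1}EA_N$. The Doob inequality gives the first assertion.

Since $A_n$ is predictable, $M_n$ can be stopped before $A_n$ exceeds any given level, and the stopped martingale is bounded in $L^r$. Thus $M_n$ converges on $\{A_\infty<\infty\}$. If also $\sum_na_n=\infty$, (19) shows that $M_n-\zeta_n$ has the same limit. □
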